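# Population-wide cycles in network games with a bounded number of conformist–rebel edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a binary network game with conformists, rebels and stubborn agents, asynchronous best-response dynamics converge when no conformist is adjacent to a rebel. We ask how many conformist–rebel (CR) edges are needed to keep the aggregate behavior of a large population oscillating. The answer is three. With at most two CR edges, on any network and for any activation order, the number of players using a strategy eventually varies by at most four. With three, we construct arbitrarily large networks, consisting mostly of rebels, and initial profiles from which, under uniformly random activation, the frequency of a strategy swings between $\varepsilon$ and $1-\varepsilon$ forever. With $n$ players, a swing takes $O_\varepsilon(n)$ expected updates per player, and this order is optimal. With four CR edges we obtain such swings from every initial profile, without a time bound. We also construct networks and initial profiles in which $O(\varepsilon^{-2})$ rebels and CR edges drive arbitrarily many conformists through the same swings. All constructions use some players with degree of order $n$.

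**Keywords:** Network games, Best-response dynamics, Fashion cycles, Potential games

**JEL:** C72, C73, D85

## 1. Introduction

### 1.1 Research background

A network of coordinating players always settles under asynchronous best responses, and so does a network of anti-coordinating players (Ramazi et al., 2016). Persistent change therefore originates on the edges that join the two types.

Cao et al. (2026) reduce binary network games with heterogeneous payoffs to games with conformists, rebels and stubborn agents (CRS games). They identify two effects of CR edges. Locally, one such edge can keep its two endpoints switching forever. In the aggregate, their mean-field differential equation has a limit cycle only if
$$K_{CR}>2\sqrt{K_{CC}K_{RR}},\tag{1}$$
where $K_{XY}$ counts the edges between types $X$ and $Y$.

These findings suggest that a few CR edges disturb only a few players. We examine this for the exact dynamics: **how much of a population can a fixed number of CR edges keep in motion?**

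### 1.2 Our contribution

The table gives the most that can happen over all networks, under uniformly random activation.

| CR edges | Long-run behavior |
|---|---|
| 1 | At most two players keep switching (Theorem 1). |
| 2 | Everyone can keep switching (Proposition 1), but strategy frequencies vary by at most $4/n$ (Theorem 1). |
| 3 | From a suitable initial profile, frequencies can swing between $\varepsilon$ and $1-\varepsilon$ (Theorem 2). |
| 4 | These swings can occur from every initial profile (Theorem 3). |

A shortage of CR edges does limit speed. A swing requires at least of order $n/K_{CR}$ updates per player, and the three-edge construction attains this order.

The populations in Theorems 2 and 3 consist mostly of rebels. Theorem 4 gives cycles of the same order of speed when all but boundedly many players are conformists.

### 1.3 Related literature

The closest work is Cao et al. (2026), together with the analysis of fashion cycles by Zhang et al. (2018). Both study aggregate cycles through differential equations. Arditti et al. (2021) and Pei et al. (2026) give conditions for equilibrium existence on mixed networks.

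Oscillations in well-mixed populations are studied by Matsuyama (1992) and Ramazi and Roohi (2023). Kaniovski et al. (2000) find limit cycles with an arbitrarily small proportion of players who do not best respond. In those models everyone is exposed to the minority. Here only a bounded number of players have a neighbor of the opposite type. To our knowledge, population-wide cycles have not been obtained under this restriction.

Theorem 1 adapts the classical energy argument for symmetric threshold networks (Hopfield, 1982), in the spirit of near-potential games (Candogan et al., 2013). Gadget constructions have been used for slow minority processes (Papp and Wattenhofer, 2019) and for directed majority dynamics (Chistikov et al., 2020). The proof of Theorem 2 borrows the ideas of computing by a reversible random walk (Bennett, 1982) and of reversible moves subject to constraints (Hearn and Demaine, 2005).

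### 1.4 Paper structure

Section 2 presents the model. Section 3 gives the upper bounds, Section 4 the constructions with three and four edges, and Section 5 the application to conformist populations. Section 6 concludes. Proofs are in the Appendix.

## 2. Model

### 2.1 Network games with three types of players

A CRS game has $n$ players on a simple, undirected, unweighted graph with edge set $E$. Each plays 1 (*on*) or 0 (*off*). A conformist earns one unit for each neighbor playing her strategy. A rebel earns one unit for each neighbor playing the other strategy. The strategy of a stubborn agent is fixed as part of the game. We write $K=K_{CR}$.

At each time one player is activated. She *switches* if she is not stubborn and switching strictly raises her payoff. Unless stated otherwise, activations are independent and uniform. A *round* consists of $n$ activations.

### 2.2 Population-wide cycles

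Fix $\varepsilon\in(0,\frac12)$, and let $f$ be the fraction of all players who are on. The dynamics from a profile $x$ *$\varepsilon$-cycle* if, almost surely, each of the targets $\{f\le\varepsilon\}$ and $\{f\ge1-\varepsilon\}$ is visited infinitely often.

The *swing time* is the expected number of rounds needed to reach a target, maximized over the two targets and over all profiles reachable from $x$. A finite swing time implies $\varepsilon$-cycling.

## 3. Limits imposed by few CR edges

**Theorem 1.** *Consider any CRS game and any initial profile.*

*(i) If the CR edges are pairwise disjoint, then along any activation sequence the players not on these edges switch at most $|E|$ times in total.*

*(ii) If the CR edges are pairwise disjoint or all share a player, then along any activation sequence the number of players who are on eventually stays in an interval of length $2K$. This covers every game with $K\le2$.*

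*(iii) If the dynamics $\varepsilon$-cycle, the swing time is at least $(1-2\varepsilon)n/(2K)$.*

The proof is in Appendix S1A. The edges other than CR edges define a potential, which can fall only when an endpoint of a CR edge switches. When all CR edges share a player, eventually only she and her neighbors move. She can keep moving only while her neighborhood stays almost evenly split.

Part (ii) bounds the aggregate but places no bound on the number of players who move.

**Proposition 1.** *Take a clique of $2T+2$ rebels, $T\ge1$, and attach two conformist leaves to one of them. From every initial profile, almost surely every player switches infinitely often.*

## 4. Cycles with three and four CR edges

### 4.1 Three edges

**Theorem 2.** *For every $\varepsilon\in(0,\frac12)$ there are arbitrarily large CRS games with three conformists and three CR edges, and initial profiles, from which the dynamics $\varepsilon$-cycle with swing time $O_\varepsilon(n)$.*

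The proof is in Appendix S1C. A rebel with two conformist leaves switches repeatedly and breaks ties for her neighbors. These neighbors form a machine that changes one binary variable at a time, at constant potential. The third CR edge lets one machine player also move against the potential. The machine accumulates these small gains and spends them on reversing a large group of rebels. It then proceeds to the next group, in a fixed cyclic order.

Theorems 1 and 2 give the following.

**Corollary 1.** *Three is the smallest number of CR edges for which the long-run range of strategy frequencies can stay bounded away from zero as $n\to\infty$. For fixed $\varepsilon$, linear swing time is the best order attainable with a bounded number of CR edges.*

### 4.2 Four edges

The machine of Theorem 2 has to be initialized. One more edge removes this requirement.

**Theorem 3.** *For every $\varepsilon\in(0,\frac12)$ there are arbitrarily large CRS games with four conformists and four CR edges whose dynamics $\varepsilon$-cycle from every initial profile. In particular, these games have no pure Nash equilibrium.*

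The proof, in Appendix S1D, uses cliques of rebels that can restore their own balance from any state.

## 5. Application: fashion cycles in a conformist population

The preceding constructions use competition between rebels throughout the network. Among conformists, every switch encourages further switches in the same direction, so a different design is needed.

**Theorem 4.** *For every $\varepsilon\in(0,\frac12)$ there are arbitrarily large connected CRS games with no stubborn agents, $O(\varepsilon^{-2})$ rebels and $O(\varepsilon^{-2})$ CR edges, and initial profiles, from which the dynamics $\varepsilon$-cycle with swing time $O_\varepsilon(n)$. In these games $K_{CR}/\sqrt{K_{CC}K_{RR}}\to0$ as $n\to\infty$.*

In the proof (Appendix S1E), a controller of bounded size moves a fashion around a long ring of conformist groups. Most of the population imitates one half of the ring.

Thus criterion (1) is not necessary for cycles of the exact dynamics. This is consistent with Cao et al. (2026), whose criterion concerns the mean-field equation. That approximation describes a bounded number of rounds, whereas these cycles take of order $n$ rounds.

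## 6. Discussion

### 6.1 Concluding remarks

The number of CR edges always bounds the long-run rate of switching. From three edges on, it no longer bounds the size of aggregate fluctuations. A population may change very little in each round and still reverse its convention again and again.

### 6.2 Extensions: heterogeneous payoffs

Theorem 1 of Cao et al. (2026) converts a binary game with player-specific payoff matrices into a CRS game by adding stubborn neighbors. It preserves best-response trajectories and the edges between coordinators and anti-coordinators. Our Theorem 1 therefore applies to these games when stubborn agents play their dominant strategies, with $|E|$ counted after the conversion. CRS games are a special case, so the threshold is again three.

### 6.3 Limitations

The networks are purpose-built and contain players with degree of order $n$. We make no claim about typical networks. Theorem 3 gives no quantitative bound on swing time. We do not know whether three edges can force cycles from every initial profile, or how few edges suffice in Theorem 4.

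# Appendix

## S1. Theoretical analysis

Notation is local to each subsection. In formulas, a player's name also denotes her strategy.

### A. Proof of Theorem 1

Consider an edge that is not a CR edge and has a non-stubborn endpoint. Call it *satisfied* if it pays its non-stubborn endpoints. Let $\Phi\in[0,|E|]$ count the satisfied edges, and let $\kappa_i$ be the number of CR edges at $i$.

A switch by $i$ raises her payoff by at least one, so it changes $\Phi$ by at least $1-\kappa_i$. If each player $i$ switches $N_i$ times in some period, then
$$\sum_iN_i\le|E|+\sum_i\kappa_iN_i.\tag{S1}$$
When all $\kappa_i\le1$, this gives (i) and the first case of (ii).

Now let all CR edges contain $v$, who has degree $d$. Let $\Phi'$ count the satisfied edges not containing $v$. No switch lowers $\Phi'$. A switch by $i\ne v$ leaves it unchanged only if $i$ is adjacent to $v$ and gains on the edge $iv$. After some time, therefore, all switches by players other than $v$ are of this kind. If $v$ switches finitely often, so does everyone, and we are done.

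Otherwise, let $M$ count the neighbors of $v$ who are on and are not joined to her by a CR edge. Suppose $v$ is a conformist. Then $M$ is eventually nondecreasing while she is on and nonincreasing while she is off. She switches on only if $M>d/2-K$, and off only if $M<d/2$. Hence eventually $d/2-K<M<d/2$. If $v$ is a rebel, the monotonicities and the switching conditions are both interchanged, and the same bounds follow.

So $M$ varies by at most $K-1$. Only $K+1$ other players still move, which proves (ii).

For (iii), let $\tau$ be the swing time. Let $t_j$ be the number of activations needed for $j$ alternating visits to the targets, so that $\mathbb Et_j\le j\tau n$. These visits require at least $(j-1)(1-2\varepsilon)n$ switches. The mean of $\kappa_i$ for an activated player is $2K/n$. By (S1) and Wald's identity,
$$(j-1)(1-2\varepsilon)n\le|E|+2Kj\tau .$$
Let $j\to\infty$. ∎

### B. Cutoffs and motors

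A rebel has *cutoff* $t$ if she strictly prefers 1 when at most $t$ of her non-stubborn neighbors are on, and strictly prefers 0 otherwise.

As in Cao et al. (2026), any integer cutoff can be imposed with stubborn neighbors. If she has $d$ non-stubborn neighbors, join her to $|2t+1-d|$ stubborn agents, who play 0 if $2t+1>d$ and 1 otherwise. Stubborn agents can be shared, so $2\max|2t+1-d|$ of them suffice for a whole game.

A *motor* is a rebel with two conformist leaves and cutoff $T+1$. Let $T+M$ of her other non-stubborn neighbors be on. Then:

- She can switch on only if $M\le1$, and off only if $M\ge0$.
- If $M\in\{0,1\}$, activating her leaves and then her makes her switch.

### C. Proof of Theorem 2

Fix $k,m\ge2$. The game consists of a motor $v$, rebel *machine players* who are all joined to $v$, rebel *followers*, and the stubborn agents needed for cutoffs. One machine player, $w$, has a conformist leaf $c$. Together with the motor's leaves, this gives three conformists and three CR edges.

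The *field* $h$ of a machine player is the number of adjacent machine players and followers who are on, minus a constant specified below. We choose cutoffs so that $w$ prefers 1 exactly when $h+v+c\le1$, and every other machine player prefers 1 exactly when $h+v\le0$. Consequently:

- A machine player other than $w$ is *locked*, meaning unable to switch, if she is off with $h\ge1$ or on with $h\le-1$. If $h=0$, she prefers $1-v$.
- Player $w$ can switch on only if $h+v\le1$, and off only if $h+v\ge1$. These conditions are sufficient once $c$ has copied her. She is locked if she is off with $h\ge2$ or on with $h\le-1$.

#### Step 1. Cells and gates

Each binary variable has a *cell* of machine players $u_1,\dots,u_{2r}$, in which every odd-indexed player is joined to every even-indexed player.

At *stage* 0 the odd players are on and the even players are off. Stage $t$ is obtained by reversing $u_1,\dots,u_t$. Stages 0 and $2r$ represent the values 0 and 1.

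Each variable also has *gates*, which are machine players joined to its $u_1$ and $u_{2r}$. All gates of all variables form one clique. Each gate has a *guard*, a conjunction of conditions on other variables. The gate tests the condition $X=0$ by an edge to $u_2$ of $X$, and the condition $X=1$ by an edge to $u_3$ of $X$. Different guards of one variable will be mutually exclusive.

Let $n_e$ and $n_o$ count the even and odd players of a cell who are on. The *basic fields* are
$$h(u_{2i-1})=n_e-i+1,\qquad h(u_{2i})=n_o-r+i.$$
For $u_1$ and $u_{2r}$, add the number of the variable's own gates that are on, minus one. For $u_2$ and $u_3$, add the number of adjacent testing gates that are on. A gate has field
$$u_1+u_{2r}-1+\#\{\text{other gates on}\}+\#\{\text{players it tests who are on}\}.$$

At stage $t$ the basic fields equal
$$h(u_{2i-1})=\lfloor t/2\rfloor-i+1,\qquad h(u_{2i})=i-\lceil t/2\rceil.\tag{S2}$$
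They vanish at $u_t$ and $u_{t+1}$. At all other players they are positive for those who are off and negative for those who are on.

For the motor, take $T$ to be the sum of $r$ over all cells.

#### Step 2. Variables, ports and guards

The variables are $W$, $A$, $B_{ij}$ and $D_{ij}$ for $1\le i,j\le k$, and $Y_j$ and $Z_j$ for $1\le j\le m$.

Put $L=k^2$ for $W$ and $L=k$ for the other variables, and let $r=2L+k+5$. Some of the players $u_{2i}$ with $L+2\le i\le L+k+3$ are *ports*. A port has extra neighbors, and its field has an extra term $e$ given in the table. Its extra neighbors are exactly the players counted in $e$.

| Variable | Ports | Extra term $e$ |
|---|---|---|
| $W$ | $w$ | $\sum b_{ij}+\sum d_{ij}-k^2$ |
| $B_{ij}$ | $b_{ij}$ | $w+a_i-1$ |
| $D_{ij}$ | $d_{ij}$ | $w$ |
| $A$ | $a_i$, $1\le i\le k$ | $\sum_jb_{ij}+\Pi-km-k$ |
| $Y_j$ | $k$ main ports | $\sum a_i$ |
| $Z_j$ | $k$ main ports | $\sum a_i+\#\{\text{own followers on}\}-k$ |
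| $Z_j$ | $\lambda_j$ | $\#\{\text{followers of }Z_j\text{ on}\}-k^2$ |
| $Z_j$ | $\rho_j$ | $\#\{\text{followers of }Z_j\text{ on}\}$ |

Here $\Pi$ counts the main ports of all $Y_j$ and $Z_j$ that are on. In the cell of $Z_j$, the port $\lambda_j$ precedes the main ports and $\rho_j$ comes after them.

Each main port $\alpha$ of $Z_j$ has $k$ followers of its own, whose only neighbors are $\lambda_j,\alpha,\rho_j$. At every stage $\lambda_j\ge\alpha\ge\rho_j$, so these followers prefer $1-\alpha$.

Starting from all $Z_j=0$ and all $Y_j=1$, consider the cyclic list of $4m$ *steps*
$$Z_1{\uparrow},Y_1{\downarrow},\dots,Z_m{\uparrow},Y_m{\downarrow},\quad Y_1{\uparrow},Z_1{\downarrow},\dots,Y_m{\uparrow},Z_m{\downarrow}.$$
It visits $4m$ distinct assignments, called *positions* $q=0,\dots,4m-1$. At position $q$ we have $\Pi=km+k(q\bmod2)$.

The gates are as follows.

- $W$ has one gate for each assignment of the $B$ and $D$ variables with $\sum B+\sum D\in\{k^2,k^2+1\}$.
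- $B_{ij}$ has one gate for each of the two solutions of $W+A=1$.
- $D_{ij}$ has one gate, with guard $W=0$.
- $A$ has one gate for each position $q$. It requires that position and $W=0$. It also requires all $B_{ij}=1$ if $q$ is even, and all $B_{ij}=0$ if $q$ is odd.
- Each step has one gate, belonging to the variable it changes. It requires the other $Y$ and $Z$ variables to have their values at that step. It also requires $A=1$ for the steps $Z_j{\downarrow}$, and $A=0$ for all other steps.

#### Step 3. Reachable profiles

A cell is *open* if one of its gates is on, and *closed* otherwise. Call a profile *admissible* if the following hold.

(a) At most one gate is on, and its guard is true. Closed cells are at stage 0 or $2r$. The followers of a closed $Z_j$ play $1-Z_j$. If all $Y$ and $Z$ cells are closed, their values form a position.

(b) An open cell other than $W$ is at some stage.

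(c) Suppose $Z_j$ is open. If $A=0$, each of its main ports that is off has all its followers on, and $\rho_j=1$ implies that all followers of $Z_j$ are off. If $A=1$, each of its main ports that is on has all its followers off, and $\lambda_j=0$ implies that all followers of $Z_j$ are on.

(d) Suppose $W$ is open, so that $e(w)\in\{0,1\}$. Write $w=u_{2l}$ and $i=l+e(w)-1$, and call $(u_{2i},u_{2i+1},u_{2i+2})$ the *trio*. The cell is at some stage, or differs from stage $2i$ only on the trio. If the trio is $000$ then $v=1$, and if it is $111$ then $v=0$.

**Lemma 1.** *Switches preserve admissibility. An open cell can be closed in $O_k(1)$ switches. When all cells are closed, a variable with a true guard can be changed in $O_k(1)$ switches, with one exception: $Z_j$ never falls when $A=0$ and never rises when $A=1$.*

*Proof.* We check each class of players.

*Closed cells.* By (S2) and the gate terms, all players other than ports are locked. A testing gate that is on raises only the fields of players who are off.

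A port has basic field at least $L+2$ when off and at most $-L-2$ when on. Since $km\le\Pi\le km+k$, we have $|e|\le L$ except at $\lambda_j$ and $\rho_j$. At those ports, (a) gives $e\ge0$ when off and $e\le0$ when on. So all ports are locked, and followers do not move.

*Gates.* If all gates are off, the field of a gate is the number of its violated conditions. If one gate is on, every other gate has field at least one. For a gate of the same variable, this holds because its guard is false. The gate that is on has field $u_1+u_{2r}-1$, which is zero at the two end stages and $-1$ otherwise.

*The motor.* We have $M=0$ when all cells are closed, and $M=1-(t\bmod2)$ when the open cell is at stage $t$. In these profiles $v$ can be set at will, so any machine player with field zero can be made to switch.

*An open cell other than $W$ or $Z_j$.* The guard gives $e=0$ at its ports. By (S2), the cell can move to either adjacent stage and nowhere else. It can close at either end.

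*An open cell $Z_j$.* By (c), ports that are off have $e\ge0$, and ports that are on have $e\le0$. So only moves to adjacent stages occur, and a port moves only when its $e$ is zero. This fact and the followers' preference preserve (c). At the end stages, (c) gives the condition on followers in (a).

If $A=0$, the cell can always advance to stage $2r$, provided the followers are activated before $\rho_j$. If it was opened with $Z_j=1$, its main ports have $e=-k$ and never move. If $A=1$, it can always retreat to stage 0, provided the followers are activated before $\lambda_j$. If it was opened with $Z_j=0$, its main ports have $e=k$ and never move.

*The open cell $W$.* At stage $t$ we have $h(w)=i+1-\lceil t/2\rceil$. So $w$ is locked if $t\le2i-2$ or $t\ge2i+3$, and the cell then behaves as an ordinary one.

In the remaining states, write the trio as $(p,s,p')$. Its basic fields are $s-1$, $p+p'-1$ and $s$. Whichever end of the trio $w$ occupies, $h(w)=s$. Also $M=p+s+p'-1$.

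The state $000$ can be entered only by an end player switching off with field at most zero, which requires $v=1$. Then $M=-1$, so $v$ stays on. The state $111$ can be entered only by an end player switching on while $s=1$. She is either $w$ with field one or another player with nonnegative field, so $v=0$. Then $M=2$, so $v$ stays off.

Outside the trio, only two players of the cell may be unlocked.

- Player $u_{2i-1}$ is off with field $p+p'$. She can switch only if $p=p'=v=0$. By (d), the trio is then $010$, which is stage $2i-1$.
- Player $u_{2i+3}$ is on with field $p+p'-2$. She can switch only if $p=p'=v=1$. The trio is then $101$, which is stage $2i+2$.

Thus (d) is preserved.

The stages $010,110,100,101$ can be traversed in both directions, since $h(w)\in\{0,1\}$. The other four states return to a stage by the moves $000\to010$, $111\to101$ and $001\to011\to010$. In the state $001$ we have $M=0$, so $v$ can first be set to 0. ∎

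Start with all cells closed, at position 0, with all other variables zero and all followers on. By Lemma 1, every reachable profile is admissible, and a completed $Z$ step is never traversed backward.

#### Step 4. Progress

We show that from any reachable profile, the next $Z$ step can be completed in $O_k(1)$ switches. First close the open cell, if there is one.

Suppose $W=1$. Since $W$ last rose, neither $A$ nor any $D_{ij}$ has changed. If any $B_{ij}$ has changed, then $A=0$, and the change can be undone. This restores a guard of $W$, so we can set $W=0$.

With $W=0$, the $D$ variables can be set freely. So can the $B$ variables, as follows.

- If $A=1$, their guards already hold.
- If $A=0$ and $B_{ij}$ is to rise, set the $D$ variables so that $\sum B+\sum D=k^2$. Then raise $W$, raise $B_{ij}$ and lower $W$.
- If $A=0$ and $B_{ij}$ is to fall, proceed in the same way from the sum $k^2+1$.

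We can therefore satisfy a guard of $A$ at any position, give $A$ either value, and perform the next step. At most two $Y$ steps precede the next $Z$ step, which proves the claim.

#### Step 5. Time and size

At a position, the guards of at most two steps hold. Hence only $O_k(1)$ players want to switch in any admissible profile.

The next player to switch is uniform among them, and the expected wait is at most one round. The sequence from Step 4 is therefore followed with probability bounded below in terms of $k$ alone. So the next $Z$ step takes $O_k(1)$ expected rounds. Within $2m$ such steps, there is a time when all followers are on and a time when all are off.

There are $k^2m$ followers. The cells, gates and shared stubborn agents number $O(km)+O_k(1)$. Choose $k$ large in terms of $\varepsilon$, and then take any sufficiently large $m$. The followers form at least a fraction $1-\varepsilon$ of the players, and the swing time is $O_\varepsilon(n)$. ∎

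### D. Proofs of Proposition 1 and Theorem 3

Take a set $X$ of *members* and $\kappa$ *hubs*, each hub being joined to every member. A *pool* for them is a clique $Q$ of $|X|+\kappa$ rebels with cutoff $|X|+\kappa-1$, whose other non-stubborn neighbors are exactly the members and hubs. Let $M$ count the players of $X\cup Q$ who are on.

**Lemma 2.** *Suppose the hubs can be set at will, without moving $X\cup Q$, whenever $|X|\le M\le|X|+\kappa$. Let $x$ be a member. From any profile, without moving any member, we can arrange that exactly $|X|+(2\kappa-1)x$ of the other members, pool players and hubs are on.*

*Proof.* Let $H$ hubs be on. If $M+H<|X|+\kappa$, some pool player is off and wants to switch. If $M+H>|X|+\kappa$, some pool player is on and wants to switch. So the pool can bring $M+H$ to $|X|+\kappa$, after which the hubs are free.

Turn all hubs on, let the pool adjust, and turn all hubs off. This gives $M+H=|X|$, as required when $x=0$. The opposite procedure gives $M+H=|X|+2\kappa$, as required when $x=1$. ∎

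For $\kappa=1$, the hypothesis holds if the hub is a motor with $T=|X|$ whose non-stubborn neighbors, apart from her leaves, are $X\cup Q$.

*Proof of Proposition 1.* The rebel with leaves is such a motor. Any $T$ of the other rebels can serve as members, and the rest as the pool. Members have cutoff $T$, so Lemma 2 lets each of them switch. The motor and her leaves can also be made to switch. This holds from every profile of a finite Markov chain, which proves the claim. ∎

*Proof of Theorem 3.* Fix $k,m\ge2$. Take rebels $y,z_1,\dots,z_k$, and disjoint sets $A_i,B_i$ of $k$ rebels each, for $1\le i\le k$. Put
$$X_1=\{y,z_1,\dots,z_k\}\cup\bigcup_iA_i,\qquad X_2=\{y\}\cup\bigcup_iB_i .$$
Within each of these two sets join all pairs, except the pairs $y$–$A_i$, $y$–$B_i$ and $z_i$–$A_i$. Also join $z_i$ to $B_i$. Give each of $X_1,X_2$ its own pool, with a motor as its single hub. These motors supply the four CR edges.

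Let $X_3$ be a clique of $m$ further rebels, each with $k$ rebel leaves. Give it a pool $Q_3$ with hubs $z_1,\dots,z_k$.

Let $N$ count the players of $\bigcup_i(A_i\cup B_i)$ who are on. Let $\alpha_i$, $\beta_i$ and $M_3$ be the corresponding counts in $A_i$, $B_i$ and $X_3\cup Q_3$. The first two pools can be prepared independently. By Lemma 2, we can therefore present a player whose current strategy is $x$ with the following number of non-stubborn neighbors who are on. The last column defines her cutoff.

| Player | Attainable count | Cutoff |
|---|---|---|
| in $A_i$ | $\lvert X_1\rvert+x-y-z_i$ | $\lvert X_1\rvert-1$ |
| in $B_i$ | $\lvert X_2\rvert+x-y+z_i$ | $\lvert X_2\rvert$ |
| $y$ | $\lvert X_1\rvert+\lvert X_2\rvert+2x-N$ | $\lvert X_1\rvert+\lvert X_2\rvert-k^2$ |
| $z_i$ | $\lvert X_1\rvert+x-\alpha_i+\beta_i+M_3$ | $\lvert X_1\rvert+m$ |

Thus a player in $A_i$ can always be given the strategy $y$ or $z_i$. A player in $B_i$ can always be given the strategy $y$ or $1-z_i$. Player $y$ can be set at will when $N\in\{k^2,k^2+1\}$.

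Suppose $m\le M_3\le m+k$. To switch $z_i$, first set every $A_j$ to $z_j$ and every $B_j$ to $1-z_j$. Now $N=k^2$, one of $A_i,B_i$ is all off, and the other is all on.

Repeat the following $k$ times: set $y=1$, turn on a player of the first set, set $y=0$, and turn off a player of the second set. Throughout, $N\in\{k^2,k^2+1\}$. At the end, $\beta_i-\alpha_i$ equals $-k$ if $z_i=0$ and $k$ if $z_i=1$. By the table, $z_i$ can switch.

Hence Lemma 2 applies to the third pool. Give its members cutoff $m+k$. Including leaves, a member who is off can be presented with a count of at most $m+k$. A member who is on can be presented with at least $m+2k-1>m+k$.

So from any profile we can set all of $X_3$ to either strategy and then let the $km$ leaves respond. The other players number $O(m+k^2)$. For large $k$ and sufficiently large $m$, both targets are reachable from every profile. They are therefore visited infinitely often almost surely. ∎

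### E. Proof of Theorem 4

In this subsection strategies are written $\pm1$. Fix $s\ge2$ and $m\ge1$, and put $\ell=s-1$ and $N=6m+3$.

#### The network

Take independent sets $B_j$, $j\in\mathbb Z_N$, called *blocks*, each consisting of $2s$ conformists. Join $B_j$ completely to $B_{j\pm2}$. For even $j\in\{0,\dots,N-1\}$, give each member of $B_j$ her own $\ell$ conformist leaves.

The controller has three *modules*, indexed by $\mathbb Z_3$. Stage $j=0,1,2,\dots$ will use module $j\bmod3$ to move $B_j$ to the strategy $\sigma_j=(-1)^j$. A module consists of the independent groups listed below, in order. In the table, $\sigma=\sigma_j$, and the last column is explained in the next paragraphs.

| Group | Type | Size(s) | Moves to | $(a,b,d)$ |
|---|---|---|---|---|
| $F$ | rebel | $1$ | $-\sigma$ | $(2s+1,2s,0)$ |
| $P$ | rebel | $2s$ | $\sigma$ | $(1,2s,2s+1)$ |
| first tail | rebel | $2s,2s-1,\dots,3,2,2,1,1$ | $-\sigma,\sigma,\dots,\sigma$ | see below |
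| $G$ | conformist | $1$ | $\sigma$ | $(2s+1,2s,0)$ |
| $H$ | conformist | $2s$ | $\sigma$ | $(2s+1,2s,1)$ |
| the block | conformist | $2s$ | $\sigma$ | |
| $S$ | conformist | $s$ | $\sigma$ | $(2s,2s-2,0)$ |
| second tail | conformist | $2i,i$ for $i=s-1,\dots,1$; then $1$ | $\sigma$ | see below |
| single player | rebel | $1$ | $-\sigma$ | $(1,0,1)$ |
| single player | conformist | $1$ | $-\sigma$ | $(1,0,1)$ |

Join consecutive groups completely, and join the last player to $F$ of the next module. In module $i$, the groups $H$ and $S$ are joined to all blocks $B_j$ with $j\equiv i\pmod3$. The $2m$ inactive blocks among these alternate in strategy, so they cancel, and we count only the active one.

Finally, join $P$ to $G$ and to $H$, and join $H$ to $F$ of the module two stages later. In each of these joins, the first-named group counts as the *earlier* one.

Initially, every group and block holds the strategy that this schedule last assigned to it at a negative stage. Leaves agree with their blocks.

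We claim that the groups move in the listed order, each starting after its predecessor has finished. The one exception is that the block and subsequent groups may start before $H$ has finished. However, $H$ finishes before the first switch of the stage two later. Apart from leaves, nobody else moves. We verify this by induction on switches.

#### The controller

For a controller player, let $a$ count her earlier neighbors. Let $b$ count her later neighbors of her own type, and $d$ her later neighbors of the other type.

By the column "Moves to", every earlier neighbor moves in the direction that encourages her own move. Her payoff gain at her turn is therefore $g=a-b+d$.

Within a tail, $d=0$ and $g$ is the size of the preceding group minus that of the following group. The exception is the last player of each tail, who has $(a,b,d)=(1,0,1)$. In every case,
$$g\in\{1,2\},\qquad g+2(b-d)\ge0.$$

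After she switches, her current strategy has payoff advantage $g$. Her later neighbors of her own type move first, each adding 2 to this advantage. Those of the other type then each subtract 2, leaving it nonnegative. The next moves of her earlier neighbors each subtract 2, until it reaches $-g$. Since $g\le2$, she wants to switch again exactly when the last of them has moved.

An early start of the block only strengthens the incentive of $H$ to complete its move. Moreover, $H$ is an earlier neighbor of $F$ two stages later, so that player waits for all of $H$. In particular, $H$ finishes before its own module is used again. The preceding calculation therefore also covers the exception.

#### The blocks

Let the *signal* of a module be the sum of the strategies in $H\cup S$. Its absolute value is at most $3s$.

At the end of stage $j$, the signal exceeds $\ell$ in the direction $\sigma_j$, and it stays so until $H$ moves in stage $j+3$. This holds initially, and we now check it for each stage.

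During stage $j$, the two blocks adjacent to $B_j$ cancel. The old signal therefore holds $B_j$ in place until $H$ starts moving. Once $H$ has finished, each remaining member gains at least $2s-s-\ell=1$ by switching. A member who has switched stays, because her neighbors move only toward her new strategy during this stage.

When the first member switches, the signal in direction $\sigma_j$ is at least $1-\ell$, and $S$ has not yet moved. After $S$ moves, it is at least $1-\ell+2s>\ell$, as required.

Each of $B_{j\pm1}$ and $B_{j\pm2}$ agrees with at least one whole adjacent block and with its module's signal, which exceeds $\ell$. These blocks stay in place. Every other inactive block agrees with both adjacent blocks, and it stays because $4s>3s+\ell$.

This proves the claim. It also shows that some scheduled switch is always available, so each stage takes $O_s(1)$ expected rounds.

#### The leaves

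At the end of stage $N-1$, all blocks with leaves play $+1$. A leaf of $B_j$ then disagrees with her block only if she has not been activated since stage $j$ ended.

Each later stage requires an activation of its player $F$, which precedes the next activation of that leaf with probability $\frac12$. The leaf therefore disagrees with probability at most $2^{-(N-1-j)}$. The expected number of disagreeing leaves is at most $4s\ell$. With probability at least $\frac12$, it follows that at most $8s\ell$ leaves disagree.

The same holds, conditionally on the past, for every later sweep of $N$ stages, with alternating signs.

As $m\to\infty$, the fraction of players who are leaves tends to $\ell/(\ell+2)$. Choose $s=O(1/\varepsilon)$ so that this limit exceeds $1-\varepsilon$. For large $m$, each sweep then reaches its target with conditional probability at least $\frac12$. The swing time is therefore $O_s(N)=O_\varepsilon(n)$.

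All rebels and CR edges belong to the controller, which has $O(s^2)$ rebels and $12(s^2+s+1)$ CR edges. Finally, $K_{RR}\ge1$ and $K_{CC}\to\infty$, so $K_{CR}/\sqrt{K_{CC}K_{RR}}\to0$. ∎
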